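# Cross-Entropy without Minimizability Gaps: Exact Agnostic Rates for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks are trained with cross-entropy and judged by their accuracy. Known $\mathcal H$-consistency bounds relate the two up to a minimizability gap, which is small only if the networks can approximate the conditional distribution of the label. We determine what cross-entropy guarantees without that assumption. Suppose the goal is to come within $\epsilon$ of the most accurate network of size $s$, for an arbitrary distribution. Up to logarithmic factors, *minimizing* the empirical cross-entropy takes $s/\epsilon^4$ examples. The lower bound holds even if an oracle selects the network size, and it extends to all comp-sum losses with $\tau<2$. *Sampling* from a tempered cross-entropy posterior takes $s/\epsilon^3$ examples, again with a matching lower bound, and is nearly minimax optimal under Massart noise. A layerwise *single pass* with cross-entropy takes the optimal $s/\epsilon^2$ examples. We obtain all three rates at every noise level.

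## 1. Introduction

How accurate is a neural network trained with cross-entropy, compared with the most accurate network of a given size? Mao, Mohri and Zhong (2023) asked this question for general hypothesis sets. For symmetric and complete $\mathcal H$ and $h\in\mathcal H$, they proved

$$\mathcal R_{0\text{-}1}(h)-\mathcal R^*_{0\text{-}1}(\mathcal H)\le\sqrt{2\big(\mathcal R_\ell(h)-\mathcal R^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)\big)}-\mathcal M_{0\text{-}1}(\mathcal H).$$

For these sets, the minimizability gap $\mathcal M_\ell(\mathcal H)$ equals the approximation error of the cross-entropy. It can be of constant order even when the Bayes classifier is constant, because a simple decision rule can go with complicated class probabilities. The resulting learning bound then does not tend to zero with the sample size.

We give learning bounds with no such term and prove that their rates are tight. The rate depends on how the loss is used. In the table, $m$ is the sample size, $s$ is the size of the competing networks, and $\gamma$ is the Massart margin. The value $\gamma=0$ means that the distribution is arbitrary.

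| Use of cross-entropy | Zero-one estimation error | Examples needed at $\gamma=0$ | Upper bound | Lower bound |
|---|---|---|---|---|
| Minimization | $\min\{(s/m)^{1/4},\ \sqrt{s/m}/\gamma\}$ | $s/\epsilon^4$ | Thm. 4.1 | Thm. 4.2 |
| Tempered sampling | $\min\{(s/m)^{1/3},\ s/(m\gamma^2)\}$ | $s/\epsilon^3$ | Thm. 5.1 | Thm. 5.2 |
| Layerwise single pass | $\min\{(s/m)^{1/2},\ s/(m\gamma)\}$ | $s/\epsilon^2$ | Thm. 6.1 | minimax |

Logarithmic factors are omitted. The upper bounds hold for any number of classes, and the lower bounds hold already for two.

The first row is exactly the square root of the minimax rate. Thus the square root in $\mathcal H$-consistency bounds is a real statistical cost, which no choice of network size removes. The second row shows that, at constant margin, drawing a network from the posterior improves the rate of its mode from $\sqrt{s/m}$ to $s/m$. The third shows that the cost is not inherent in the loss.

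Our starting point is an observation of Błasiok et al. (2023): a network can be corrected by a small one at an additive cost in size. They use it to study multicalibration of population minimizers, and they do not address sample complexity. The main contributions here are the two lower bounds and the guarantee for sampling.

Section 2 sets up notation, and Section 3 gives the basic inequality. Sections 4–6 treat the three rows of the table. Section 7 discusses an application and the limits of the results. Related work is in Appendix A and the proofs are in Appendices B–G.

## 2. Preliminaries

Inputs lie in $\mathbb R^d$ and labels in $[n]$. A hypothesis $h$ assigns scores $h(x,y)$. Its softmax is $p_h(\cdot|x)$. Its prediction $\mathsf h(x)$ is the label with the top score, with ties broken toward the largest index. We write $\mathcal R$ for risks and $\mathcal R^*(\mathcal H)$ for their infima over $\mathcal H$. The sample $Z$ consists of $m\ge\max\{n,16\}$ independent points from a distribution $\mathcal D$, and $\widehat{\mathbb E}$ is the sample average.

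**Comp-sum losses.** These are

$$\ell_\tau(h,x,y)=\phi(p_h(y|x)),\qquad \phi(p)=\int_p^1u^{\tau-2}\,du .$$

They include the sum-exponential loss ($\tau=0$), the cross-entropy $\ell=\ell_1$, the generalized cross-entropy ($1<\tau<2$) and the mean absolute error ($\tau=2$). Put $K=1$ if $\tau=1$, and $K=8\max\{1,n^{\tau-1}\}$ otherwise. We also use the truncated cross-entropy $\bar\ell=\min\{\ell,B\}$, where $B=2\lceil\log(nm)\rceil$.

**Networks.** A network is a list of units. Each unit applies an activation to a bias plus a weighted sum of some input coordinates and earlier units. The last $n$ units give the scores. The *size* $|h|$ is the number of units plus the number of edges. For $s\ge n$, let $\mathcal H_s$ be the set of networks of size at most $s$. We distinguish networks that compute the same function.

Activations come from a fixed finite set $\mathcal A$ that contains the identity, the ReLU and the step $1_{u\ge0}$. For the upper bounds with $\tau\ne1$, it also contains $\exp$, $\log$ and $u^{2-\tau}$, the last two extended by zero on $u\le0$.

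Unless stated otherwise, weights and biases lie in $W=2^{-b}\mathbb Z\cap[-2^b,2^b]$, where $2^b\ge m^2$. A network of size $S\le2m$ is described by $S$ tokens, each an (activation, bias) pair or a (source, weight) pair. Hence

$$\sum_{h\in\mathcal H_{2m}}e^{-\kappa|h|}\le1,\qquad \kappa:=\log\big(2(|\mathcal A|+d+2m)|W|\big)=O(b+\log d).\tag{1}$$

**Distributions.** Let $\mathcal P(s,0)$ be the set of all distributions. For $\gamma\in(0,1]$, let $\mathcal P(s,\gamma)$ consist of those for which some $g\in\mathcal H_s$ almost surely satisfies $\mathcal D(\mathsf g(x)|x)\ge\mathcal D(y|x)+\gamma$ for all $y\ne\mathsf g(x)$. We study the estimation error

$$\mathcal E_s(h)=\mathcal R_{0\text{-}1}(h)-\mathcal R^*_{0\text{-}1}(\mathcal H_s).$$

The letters $c$ and $C$ denote positive constants that depend at most on $\tau$.

## 3. Gap-Free $\mathcal H$-Consistency Bounds

Given $h$ and a competing classifier $\mathsf g$, the difference of their zero-one losses is

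$$\Delta(x,y)=1_{y=\mathsf g(x)}-1_{y=\mathsf h(x)}.$$

**Lemma 3.1 (Correction).** *There is an absolute integer $c_0\ge3$ with the following property. Let $\mathsf g$ be computed by a block of size at most $s$ that reads $x$ and possibly the scores of $h$. Let $\tau\in[0,2)$ and $\theta\in W\cap(0,\frac1{2K}]$. Appending a block of size at most $\bar s:=s+c_0n$ to $h$ gives a network $h'$ such that, at every $(x,y)$,*

$$\ell_\tau(h)-\ell_\tau(h')\ge\theta\Delta-K\theta^2\Delta^2 .\tag{2}$$

*For $\tau=1$, another such block gives $\bar\ell(h)-\bar\ell(h')\ge\theta\Delta-\theta^2\Delta^2-1/m$. Neither block depends on $h$.*

So $h$ need only be compared with a slightly larger network, and not with the true conditional distribution.

**Theorem 3.2 (Gap-free bounds).** *Allow real weights. Let $\lambda>0$ and $\mathcal R^\lambda(h)=\mathcal R_\ell(h)+\lambda|h|$. For every distribution, every $s\ge n$ and every network $h$,*

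$$\mathcal E_s(h)\le\sqrt{2\big(\mathcal R^\lambda(h)-\inf\mathcal R^\lambda+\lambda\bar s\big)}.$$

*Moreover, there are numbers $D_s\in[0,\mathcal M_\ell(\mathcal H_s)]$ with $\sum_{s\ge n}D_s/s\le C\log n$ such that every $h\in\mathcal H_s$ satisfies*

$$\mathcal E_s(h)\le\sqrt{2\big(\mathcal R_\ell(h)-\mathcal R_\ell^*(\mathcal H_s)+D_s\big)}.$$

Unlike the minimizability gap, $D_s$ is small at most scales, uniformly over distributions. The theorem adapts the argument of Błasiok et al. to the multi-class zero-one loss. Both statements are proved in Appendix B.

## 4. Learning Bounds for Empirical Minimizers

### 4.1 Guarantees

**Theorem 4.1.** *Let $\tau\in[0,2)$, $L_0=\phi(1/n)$ and $\lambda=\sqrt{\kappa L_0/(m\bar s)}$. Let $\widehat h$ minimize $\widehat{\mathbb E}\ell_\tau(h)+\lambda|h|$ over all networks, up to an error $\lambda\bar s$. For every $\mathcal D\in\mathcal P(s,\gamma)$, with probability at least $1-\delta$,*

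$$\mathcal E_s(\widehat h)\le33\min\Big\{\sqrt{Kr},\frac{Kr}\gamma\Big\},\qquad r=3\sqrt{\frac{\kappa L_0\bar s}m}+\frac{2\kappa\bar s+\log(1/\delta)}m .$$

The proof is in Appendix C. For the cross-entropy and an arbitrary distribution, the leading term is $(\kappa s\log n/m)^{1/4}$.

### 4.2 Tightness

**Theorem 4.2.** *Let $n=2$, $\tau\in[0,2)$, $s\ge C$, $m\ge Cs$, $d\ge m$ and $\gamma\in[0,\frac12]$. There is $\mathcal D\in\mathcal P(s,\gamma)$, with Bayes classifier in $\mathcal H_s$, for which the following holds with probability at least $3/4$. Simultaneously for all $S$, every $h\in\mathcal H_S$ with*

$$\widehat{\mathbb E}\ell_\tau(h)\le\inf_{h'\in\mathcal H_S}\widehat{\mathbb E}\ell_\tau(h')+c\sqrt{s/m}$$

*satisfies*

$$\mathcal E_s(h)\ge c\min\big\{(s/m)^{1/4},\ \sqrt{s/m}/\gamma\big\}.$$

*The same holds with real weights, and with $\bar\ell$ in place of $\ell_1$.*

Since it covers all $S$ at once, the theorem applies to every non-decreasing size penalty and to any choice of size by validation or by an oracle. The restriction on $\tau$ is needed: Remark C.1 shows that the mean absolute error avoids the lower bound.

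The proof, in Appendix D, uses about $\sqrt{sm}$ features that are useful for predicting probabilities and useless for predicting labels. A small minimizer spends its size on these features and misses the ones that determine the label. A minimizer large enough to read nearly all of them also uses their weights to fit noise. No size avoids both failures.

## 5. Tempered Cross-Entropy Posteriors

### 5.1 Definition and guarantees

For an inverse temperature $\beta>0$, draw a single network $\widehat h$ from

$$Q_Z(h)\propto\exp\big(-\beta m\,\widehat{\mathbb E}\bar\ell(h)-2\kappa|h|\big),\qquad h\in\mathcal H_{2m}.\tag{3}$$

**Theorem 5.1.** *Assume $u:=B\kappa\bar s/m\le1$. Let $\theta\in W\cap(0,\frac12]$ and $\beta=\theta/(2B)$. For every distribution and every $g\in\mathcal H_s$,*

$$\mathbb E\,\mathcal R_{0\text{-}1}(\widehat h)-\mathcal R_{0\text{-}1}(g)\le3\theta\,\mathbb P\big(\widehat{\mathsf h}(x)\ne\mathsf g(x)\big)+6u/\theta^2.\tag{4}$$

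*If $\theta$ is the largest element of $W$ not exceeding $\max\{\gamma,u^{1/3}\}/6$, then for every $\mathcal D\in\mathcal P(s,\gamma)$,*

$$\mathbb E\,\mathcal E_s(\widehat h)\le C\min\{u^{1/3},u/\gamma^2\}.$$

The proof is in Appendix E. The mode of (3) is subject to Theorem 4.2. In the worst case, a draw from the posterior is therefore polynomially better than its mode.

### 5.2 Tightness

**Theorem 5.2.** *Let $n=2$, $s\ge C$, $m\ge Cs$, $d\ge m$ and $\gamma\in[0,\frac12]$. For every $\beta\in(0,c/B]$ there is $\mathcal D\in\mathcal P(s,\gamma)$, with Bayes classifier in $\mathcal H_s$, such that*

$$\mathbb E\,\mathcal E_s(\widehat h)\ge\frac c{(B\kappa)^4}\min\Big\{\Big(\frac sm\Big)^{1/3},\frac s{m\gamma^2}\Big\}.$$

Dividing $\theta$ by a constant changes only the constant in Theorem 5.1, so the two theorems match on this range of $\beta$.

The proof is in Appendix F. For small $\beta$ the posterior underfits. For larger $\beta$, it is undecided about features of intermediate frequency, and label noise tips its choice. This creates a bias of order $\beta$, up to logarithms, even when the Bayes classifier is constant.

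## 6. Single-Pass Training

Both lower bounds exploit a correlation between a network's predictions and the labels it was trained on. A single pass removes that correlation.

Let $g\in\mathcal H_{2m}$ and $\theta\in W\cap(0,\frac12]$. The *layer* $T_{g,\theta}$ maps a predictor $p$ to the softmax of $\log p+\theta\Delta-\theta^2\Delta^2$, where $\Delta$ compares $\mathsf g$ with the top label of $p$. Let $\pi$ be the prior that gives the identity layer mass $1-1/m$ and divides the rest among the $T_{g,\theta}$ in proportion to $e^{-\kappa|g|}$.

Start from any predictors $p_t^0$ with positive probabilities, where $p_t^0$ depends only on the first $t-1$ examples. Stack $m$ layers on top, and train each by Bayes' rule on its own cross-entropy, starting from $w_1^j=\pi$:

$$p_t^j=\sum_Tw_t^j(T)\,Tp_t^{j-1},\qquad w_{t+1}^j(T)\propto w_t^j(T)\,(Tp_t^{j-1})(y_t|x_t).$$

Return $\widehat h=\log p_t^{j-1}$ for a uniformly random $(t,j)\in[m]^2$.

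**Theorem 6.1.** *Suppose the average expected cross-entropy $R_0$ of the $p^0_t$ is at most $\log n$, as it is for the uniform predictor. Then $\mathbb E\,\mathcal R_\ell(\widehat h)\le R_0+2/m$. Moreover, for all $s$ and $\gamma$ with $\mathcal D\in\mathcal P(s,\gamma)$,*

$$\mathbb E\,\mathcal E_s(\widehat h)\le C\min\Big\{\sqrt{\frac{\kappa s}m},\frac{\kappa s}{m\gamma}\Big\}.$$

The proof is in Appendix G. The procedure needs no tuning and preserves the cross-entropy of its starting predictor.

Its rate is optimal up to the factor $\kappa$. Massart and Nédélec (2006) consider distributions with margin $\gamma$ whose Bayes classifier lies in a class of VC dimension $V$, with $2\le V\le m$. They show that every learner has worst-case expected excess risk at least $c\min\{\sqrt{V/m},V/(m\gamma)\}$. For $n=2$ and $d\ge s$, the class $\mathcal H_s$ shatters $s-2$ coordinate vectors.

## 7. Discussion

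**Application to smooth decision boundaries.** Suppose the margin condition holds for a Bayes classifier that need not be a network, and let $\mathcal E$ denote excess risk over it. Then $\gamma\,\mathbb P(\widehat{\mathsf h}\ne\mathsf g)\le\mathbb E\mathcal E(\widehat h)+\mathcal E(g)$. For $\theta\in[\gamma/12,\gamma/6]$, inequality (4) gives

$$\mathbb E\,\mathcal E(\widehat h)\le\inf_g\Big\{3\mathcal E(g)+\frac{CB\kappa|g|}{m\gamma^2}\Big\}.$$

Now let $n=2$ and fix $d\ge2$ and $\gamma$. Let $x$ have a bounded density on the unit cube, and let the Bayes boundary be the graph of an $\alpha$-Hölder function. Petersen and Voigtlaender (2018) approximate such a classifier within $\epsilon$ in $L^2$ by a ReLU network with $O(\epsilon^{-2(d-1)/\alpha})$ weights of $O(\log(1/\epsilon))$ bits each. Thresholding it gives $\mathcal E(g)=O(\epsilon^2)$. With $b$ a large enough multiple of $\log m$, we obtain

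$$\mathbb E\,\mathcal E(\widehat h)=O\big((\log^2m/m)^{\alpha/(\alpha+d-1)}\big).$$

This is the minimax exponent of Mammen and Tsybakov (1999). It is attained with cross-entropy and with no smoothness assumption on the class probabilities.

**Limitations and future work.** The results are statistical, and none of the three procedures is claimed to be efficient. The output in Section 6 is a stack of ensembles, not a small network. The upper bounds allow skip connections and unbounded depth. The lower bounds use high-dimensional one-hot inputs and a size that counts edges. We do not settle the rates in fixed dimension or under weight decay. Theorem 5.2 does not cover data-dependent temperatures or $\beta>c/B$.

## 8. Conclusion

Neural networks trained with cross-entropy can match the accuracy of the best small network on every distribution, however large the minimizability gap. Up to logarithms, the sample complexity is $s/\epsilon^4$ for minimization, $s/\epsilon^3$ for tempered sampling and $s/\epsilon^2$ for a layerwise single pass.

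## Appendix A. Related work

**Consistency guarantees.** Excess risk bounds (Bartlett et al., 2006) and $\mathcal H$-consistency bounds (Awasthi et al., 2022; Mao et al., 2023) compare a hypothesis with a pointwise optimum. For smooth losses they grow like a square root (Frongillo and Waggoner, 2021; Mao et al., 2024). This concerns the worst hypothesis with a given surrogate error, so it gives no lower bound for a trained one.

**Rates for networks.** Kim et al. (2021) and Zhang et al. (2024) prove rates for the logistic loss. They assume that the class probabilities are smooth or are mostly close to $0$ and $1$, which makes the approximation error small.

**Multicalibration.** The closure, telescoping and size-penalty arguments in Theorem 3.2 are those of Błasiok et al. (2023), and Theorem 4.1 builds on them. Gopalan et al. (2022) showed that multicalibration gives guarantees for other losses. Algorithms designed for that purpose have near-optimal sample complexity (Okoroafor et al., 2025; Noarov and Roth, 2026). Theorem 6.1 is in the same spirit and uses a cascade as in online boosting (Beygelzimer et al., 2015). The correction in Lemma 3.1 is a Kelly (1956) bet on $\mathsf g$ against $\mathsf h$. Its second-order form is the one used by Koolen and van Erven (2015).

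**Misspecification and stability.** Grünwald and Langford (2007) show that Bayes and MDL can be inconsistent for classification over specially constructed models. Lecué (2007) proves that penalized minimization is suboptimal for aggregating a finite dictionary. Our lower bounds concern the full family of networks and match upper bounds for the same procedures. The stability of (3) is that of the exponential mechanism (McSherry and Talwar, 2007), and its use for generalization follows Dwork et al. (2015).

## Appendix B. Proofs of Lemma 3.1 and Theorem 3.2

**Proof of Lemma 3.1.** The indicators $1_{y=\mathsf h(x)}$ can be computed with size $O(n)$. A chain of ReLUs gives the top score, and steps give $a_y=1_{h(x,y)\ge\max_{y'}h(x,y')}$. Running sums then give $\mathrm{ReLU}(a_y-\sum_{y'>y}a_{y'})=1_{y=\mathsf h(x)}$. We do the same for $\mathsf g$. Fix $x$ and write $p_y=p_h(y|x)$.

*Case $\tau=1$.* Let $h'=h+\theta\Delta-\theta^2\Delta^2$, where the factor $\theta^2$ is implemented by two successive edges. Since $e^{v-v^2}\le1+v$ for $|v|\le\frac12$, the softmax normalizer is multiplied by at most

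$$\sum_yp_y(1+\theta\Delta(x,y))=1+\theta(p_{\mathsf g}-p_{\mathsf h})\le1.$$

This gives (2).

*Truncated loss.* First raise all scores to at least $\max_yh(x,y)-B/2$. This leaves $\mathsf h$ unchanged. The new cross-entropy is at most $\ell(h)+ne^{-B/2}$, and also at most $B/2+\log n\le B$. It is therefore at most $\bar\ell(h)+1/m$. Now apply the previous case and use $\bar\ell\le\ell$.

*Case $\tau\ne1$.* Let $p=p_{\mathsf h}\ge1/n$ and $t=\theta p^{2-\tau}$. Since $p^{1-\tau}\le K/8$, we have $t\le p/2$. Let $h'(x,y)=\log(p_y+t\Delta(x,y))$, which moves mass $t$ from $\mathsf h$ to $\mathsf g$. This costs size $O(n)$, because $tI=\mathrm{ReLU}(t+I-1)$ for $I\in\{0,1\}$.

We have $\phi'(v)=-v^{\tau-2}$ and $0\le\phi''(v)\le2v^{\tau-3}$. Taylor's formula, convexity and $p_{\mathsf g}\le p$ give

$$\phi(p-t)-\phi(p)\le\theta+8\theta^2p^{1-\tau},\qquad \phi(p_{\mathsf g})-\phi(p_{\mathsf g}+t)\ge\phi(p)-\phi(p+t)\ge\theta-\theta^2p^{1-\tau}.$$

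These are the cases $\Delta=-1$ and $\Delta=1$ of (2). When $\Delta=0$ the loss is unchanged. ∎

**Proof of Theorem 3.2.** We may assume $\mathcal R_\ell(h)<\infty$. Let $g\in\mathcal H_s$ have $\epsilon=\mathbb E\Delta>0$. With real weights we can take $h'=h+\log(1+\theta\Delta)$ for any $\theta\in(0,1)$. Again the normalizer does not increase. By concavity in $\Delta\in[-1,1]$,

$$\mathcal R_\ell(h)-\mathcal R_\ell(h')\ge\tfrac{1+\epsilon}2\log(1+\theta)+\tfrac{1-\epsilon}2\log(1-\theta).$$

As $\theta\uparrow\epsilon$, the right side has limit at least $\epsilon^2/2$, by Pinsker's inequality. Since $|h'|\le|h|+\bar s$, both bounds follow, with

$$D_s=\mathcal R^*_\ell(\mathcal H_s)-\mathcal R^*_\ell(\mathcal H_{(c_0+2)s}).$$

This is at most the approximation error $\mathcal M_\ell(\mathcal H_s)$. In $\sum_sD_s/s$, each decrement $\mathcal R^*_\ell(\mathcal H_j)-\mathcal R^*_\ell(\mathcal H_{j+1})$ has coefficient at most $1+\log(c_0+2)$. The decrements sum to at most $\log n$. ∎

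The three learning bounds share a final step. For $t\in[m^{-2},1]$, write $\theta\approx t$ for the largest element of $W$ not exceeding $t$. It lies in $[t/2,t]$.

**Lemma B.1.** *Let $\mathcal D\in\mathcal P(s,\gamma)$, and let $\Delta$ compare a possibly random hypothesis with a most accurate $g\in\mathcal H_s$. Let $k\in\{1,2\}$, $u>0$ and $\nu=\max\{\gamma,u^{1/(k+1)}\}$. If $\mathbb E\Delta\le\frac\nu2\mathbb E\Delta^2+Au/\nu^k$, then*

$$\mathbb E\Delta\le(2A+1)\min\{u^{1/(k+1)},u/\gamma^k\}.$$

*Proof.* The minimum equals $u/\nu^k$. If $\nu=\gamma$, the margin condition gives $\nu\,\mathbb E\Delta^2\le\mathbb E\Delta$. Otherwise $\nu\,\mathbb E\Delta^2\le\nu=u/\nu^k$. ∎

## Appendix C. Proof of Theorem 4.1

Assume $u:=Kr\le1$, since the bound is trivial otherwise. Let $g$ be most accurate in $\mathcal H_s$. Put $\nu=\max\{\gamma,\sqrt u\}$ and $\theta\approx\nu/(8K)$. This choice is allowed because $r\ge K/m$, so $\nu/(8K)\ge1/(8\sqrt m)$. Let $X_h=\theta\Delta-K\theta^2\Delta^2$, so that $|X_h|\le\frac32\theta|\Delta|\le1$.

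Comparing $\widehat h$ with the zero network gives $|\widehat h|\le L_0/\lambda+2\bar s\le rm/\kappa\le m$. Comparing it with its own correction gives $\widehat{\mathbb E}X_{\widehat h}\le2\lambda\bar s$.

For $|X|\le1$ we have $-\log\mathbb Ee^{-X}\ge\mathbb EX-\mathbb EX^2$. By Chernoff's bound and (1), with probability at least $1-\delta$, every $h\in\mathcal H_{2m}$ satisfies

$$\mathbb EX_h-\mathbb EX_h^2\le\widehat{\mathbb E}X_h+\frac{\kappa|h|+\log(1/\delta)}m .\tag{5}$$

At $h=\widehat h$, the right side is at most $r$ and the left side is at least $\theta\mathbb E\Delta-4K\theta^2\mathbb E\Delta^2$. Hence $\mathbb E\Delta\le\frac\nu2\mathbb E\Delta^2+16u/\nu$, and Lemma B.1 finishes the proof. ∎

**Remark C.1.** Let $n=2$ and $\gamma>0$, and let $\widehat h$ minimize $\widehat{\mathbb E}\ell_2$ over $\mathcal H_{\bar s}$. The variable $X=\ell_2(\widehat h)-\ell_{0\text{-}1}(g)$ has $|X|=1-p_{\widehat h}(\mathsf g(x)|x)$. It follows that $\gamma\mathbb EX^2\le\mathbb EX$ and $\mathcal E_s(\widehat h)\le2\mathbb EX$. Comparing with the scores $\lceil\log m\rceil1_{y=\mathsf g(x)}$ gives $\widehat{\mathbb E}X\le1/m$. Apply (5) to $\nu X/2$, with $u=(\kappa\bar s+\log(1/\delta))/m$ and $\nu=\max\{\gamma,\sqrt u\}$. The argument of Lemma B.1 then gives $\mathcal E_s(\widehat h)\le C\min\{\sqrt u,u/\gamma\}$.

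## Appendix D. Proof of Theorem 4.2

Use labels $\pm1$ and the logit $f=h(\cdot,+1)-h(\cdot,-1)$. The loss is $\psi(yf)$, where $\psi=\phi\circ\sigma$ and $\sigma$ is the logistic function. In the truncated case, $\tau=1$ and $\psi=\min\{\phi\circ\sigma,B\}$. Let $\mathcal L$ denote the *sum* of the losses on the sample.

**Lemma D.1.** *For $m\ge C$, the following hold.*

1. *$\psi$ is non-increasing, $\psi(v)\le e^{-v}$, and $\log(1+\psi)$ is $1$-Lipschitz.*
2. *There is a constant $V$ with $c_2:=\frac1{32}(\psi(-V)-\psi(1-V))-\psi(V-1)>0$.*
3. *For $|z|\le1$, let $\Psi_z(w)=\frac{1+z}2\psi(w)+\frac{1-z}2\psi(-w)$. Then $\Psi_z\ge\psi(0)-8z^2/(2-\tau)$ everywhere, and $\Psi_z(w)\ge\psi(0)$ when $zw\le0$. Some $w\in\mathbb R$ has $\Psi_z(w)\le\psi(0)-z^2/256$.*

*Proof.* Part 1 follows from $\phi(p)\le1/p-1$ and $|\psi'|=\sigma^{\tau-1}(1-\sigma)\le1+\psi$. Part 2 holds because $|\psi'(-v)|\sim e^{(1-\tau)v}\gg e^{-v}$ as $v\to\infty$.

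For part 3, view $\Psi_z$ as a function of $p=\sigma(w)$. Its derivative at $\frac12$ is $-2^{2-\tau}z$. Its second derivative is at least $2-\tau$ everywhere and at most $128$ on $[\frac14,\frac34]$. This gives all three claims, the last with $p=\frac12+z/128$.

Truncation preserves part 1 and has no effect for $|w|\le B-1$. For larger $|w|$ and $B\ge5$, we have $\Psi_z(w)\ge2(1-|z|)\ge\psi(0)-z^2$, and $\Psi_z(w)\ge2$ if $zw\le0$. ∎

**The distribution.** The classes $\mathcal P(s,\gamma)$ are nested, so we may assume $\gamma\ge(s/m)^{1/4}$. Let $\zeta=(3/32)^2e^{-8}/16$. We choose a constant $a\le\frac18$ small, then $c$ small, then $C$ large. Put

$$q=4\lfloor s/8\rfloor,\qquad N=\lfloor a\sqrt{sm}\rfloor,\qquad k=\frac m{4N},\qquad\mu=\frac N{m\gamma^2}\le a.$$

Then $q\ge s/3$, $N\ge s/\zeta$ and $N/(4a^2)\le ks\le N/a^2$.

Write $(t,i)$ for the input $(t,e_i)$, where $t\in\{0,1,2\}$, $e_0=0$, and $e_1,e_2,\dots$ are the coordinate vectors of $\mathbb R^{d-1}$. Mass is uniform within each row below.

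| Points | Total mass | Mean label |
|---|---|---|
| anchors $(0,0)$ and $(1,0)$ | $3/4-2\mu$ | $1/2$ |
| heavy points $(1,i)$, $i\in[N]$ | $1/4$ | $1$ |
| light points $(0,i)$, $i\in[N]$ | $\mu$ | $\gamma$ |
| signal points $(2,i)$, $N<i\le N+2q$ | $\mu$ | $\gamma$ on $q$ of them, $-\gamma$ on the rest |

The margin is at least $\gamma$, and the Bayes classifier has size $q+2\le s$. Since $\mu\gamma\ge\frac a2\sqrt{s/m}/\gamma$, it suffices to prove $\mathcal E_s(h)\ge\zeta\mu\gamma$.

**A good event.** Let $j_i$ and $Y_i$ be the number of examples and the sum of their labels at the light or signal point with index $i$. Call $i\in[N]$ *regular* if its heavy point occurs between $k/2$ and $2k$ times and $j_i\le2k$. Call it *misleading* if $j_i\ge1$ and $Y_i\le-\sqrt{j_i}/2$. With probability at least $3/4$, all of the following hold.

- (a) Each anchor occurs at least $m/32$ times with each label.
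- (b) At most $\zeta N/4$ indices are irregular.
- (c) The sum of $Y_i^2/j_i$ over signal indices is at most $40N$, where $0/0=0$.
- (d) At least $4\zeta N$ indices are misleading.

Event (a) fails with probability $e^{-\Omega(m)}$. The heavy and light counts have means $k$ and $\gamma^{-2}\le k/2$, so by Chebyshev's inequality an index is irregular with probability at most $5/k$. Thus (b) fails with probability at most $20/(\zeta k)$, which is small for $m\ge Cs$. Next, $\mathbb E[Y_i^2/j_i\mid j_i]\le1+\gamma^2j_i$. The sum in (c) therefore has mean at most $2q+N\le2N$, and (c) fails with probability at most $0.05$.

For (d), we have $\mathbb P(j_i\notin[1,4\gamma^{-2}])\le e^{-4}+1/36<0.05$. So with probability at least $0.9$, at least $N/2$ light counts lie in this range. Condition on the inputs. With unbiased labels, such an index would be misleading with probability at least $3/32$, by the Paley–Zygmund inequality and symmetry. By Cauchy–Schwarz applied to the likelihood ratio, its actual probability is at least $(3/32)^2(1-\gamma^2)^{j_i}\ge16\zeta$. These events are conditionally independent, so (d) fails with probability at most $0.1+e^{-\Omega(N)}$.

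Fix a sample satisfying (a)–(d), a size $S$, and a near-minimizer $h\in\mathcal H_S$. Its tolerance in $\mathcal L$ is $\xi=c\sqrt{sm}$, and our constants ensure $\xi+2\le\zeta N/4096$. Comparison with the zero network gives $\mathcal L(h)\le2m$.

**Reduction to tables.** A *table* consists of a support $J\subseteq[N+2q]$, real defaults $v_0,v_1,v_2$, and real values $(w_i)_{i\in J}$. Its logit at $(t,i)$ is $v_t$ if $i\notin J$. If $i\in J$, the logit is $+\infty$ for $t=1$ and $w_i$ otherwise.

Let $J$ be the set of indices whose coordinate $h$ reads, so that $|J|\le S$. For $i\notin J$ we have $f(t,i)=f(t,0)=:v_t$. Raising the logits of the heavy points in $J$ to $+\infty$ thus gives a table with loss at most $\mathcal L(h)$. By (a), $\psi(\pm v_0)$ and $\psi(\pm v_1)$ are at most $64$.

Conversely, take any table with support $J'$ and loss at most $2m$. Clip its logits to $[-M,M]$, where $M=\lceil\log m\rceil$, and round them to $W$. By Lemma D.1(1), this adds at most $2$ to the loss. The unit $\sum_{i\in J'}(w_i+2M)x_i$ equals $0$ off the support and $w_i+2M\in[M,3M]$ on it. From this unit and $t$, a constant number of steps and ReLUs compute the logit. The resulting network has size at most $|J'|+c_1$ for an absolute constant $c_1$. Therefore:

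$$\text{No table with }|J'|\le|J|-c_1\text{ has loss below }\mathcal L(h)-\zeta N/4096.\tag{6}$$

**Case 1: $J$ contains at most $q/2$ signal indices.** All unread signal points receive the same label, so at least $q/2$ of them are misclassified. Hence $\mathcal E_s(h)\ge\mu\gamma/4$.

**Case 2: $J$ contains more than $q/2$ signal indices and misses at least $\zeta N$ indices of $[N]$.** We show that this is impossible. Delete all signal indices from the table and set $v_2=0$. By (c) and Lemma D.1(3), this costs at most $320N/(2-\tau)$.

If $v_1\le V$, add $q/4$ regular unread indices of $[N]$, with $w_i=v_0$. These exist by (b). Their heavy points gain at least

$$\frac q4\cdot\frac k2\,\psi(V)\ge\frac{\psi(V)N}{96a^2}.$$

If $v_1>V$, replace $v_1$ by $V-1$ instead. By (a) and Lemma D.1(2), this gains at least $c_2m\ge c_2N/a$.

For small $a$, the net gain is at least $N$ in both cases, while the support has shrunk by at least $q/4\ge c_1$. This contradicts (6).

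**Case 3: $J$ misses fewer than $\zeta N$ indices of $[N]$.** By (d), $J$ contains at least $3\zeta N$ misleading indices. Suppose that at least $2\zeta N$ of them have $w_i\ge0$. Delete $c_1$ regular indices from $J$. For $s\ge C$, this costs at most

$$c_1\cdot4k\cdot64\le\frac{256c_1N}{a^2s}\le\frac{\zeta N}{2048}.$$

At least $\zeta N$ misleading indices with $w_i\ge0$ remain. By Lemma D.1(3), refitting each of them gains at least $Y_i^2/(256j_i)\ge1/1024$. This contradicts (6). Hence at least $\zeta N$ light points have a negative logit, and $\mathcal E_s(h)\ge\zeta\mu\gamma$.

The good event does not depend on $S$ or $h$, and nothing above restricts the weights of $h$. ∎

## Appendix E. Proof of Theorem 5.1

Let $\omega=\beta B\le\frac14$ and $\mathcal L=m\widehat{\mathbb E}\bar\ell$. We use three properties of the posterior.

**Stability.** Replacing one example changes each $Q_Z(h)$ by a factor in $[e^{-2\omega},e^{2\omega}]$. Exchange a training point with a fresh point $z$. For any function $\chi\ge0$, this gives

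$$e^{-2\omega}\,\mathbb E\chi(\widehat h,z)\le\mathbb E\,\widehat{\mathbb E}\chi(\widehat h,\cdot)\le e^{2\omega}\,\mathbb E\chi(\widehat h,z).\tag{7}$$

**Comparison with a fixed network.** Use (1), and bound the normalizer of (3) below by a single term. For every $h_0\in\mathcal H_{2m}$,

$$\mathbb E_{Q_Z}e^{\beta\mathcal L(h)+\kappa|h|}\le e^{\beta\mathcal L(h_0)+2\kappa|h_0|}.\tag{8}$$

**Comparison with the correction.** Let $\mathsf g$ be any fixed block as in Lemma 3.1 with $\bar s\le m/4$, and let $\theta\in W\cap(0,\frac12]$. Then for every sample,

$$\mathbb E_{Q_Z}\widehat{\mathbb E}[\theta\Delta-\theta^2\Delta^2]\le\frac{3\kappa\bar s}{\beta m}.\tag{9}$$

To prove this, put $X(h)=\beta m\widehat{\mathbb E}[\theta\Delta-\theta^2\Delta^2]-\beta$. The map $h\mapsto h'$ appends a fixed block, so it injects $\mathcal H_m$ into $\mathcal H_{2m}$. By Lemma 3.1, $Q_Z(h')\ge Q_Z(h)e^{X(h)-2\kappa\bar s}$. Summing over $h$ gives $\mathbb E_{Q_Z}[1_{|h|\le m}e^X]\le e^{2\kappa\bar s}$. By Jensen's inequality,

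$$\mathbb E_{Q_Z}[1_{|h|\le m}X]\le\log(1+e^{2\kappa\bar s})\le2\kappa\bar s+1 .$$

Inequality (8) with the zero network gives $Q_Z(|h|>m)\le e^{\beta m\log n+2\kappa n-\kappa m}\le e^{-m/4}$. Since $X\le m$, we obtain $\mathbb E_{Q_Z}X+\beta\le2\kappa\bar s+4\le3\kappa\bar s$, which is (9).

**Conclusion.** In the theorem, $2\omega=\theta$, and $u\le1$ implies $\bar s\le m/4$. Let $a_\pm=\mathbb P(\Delta=\pm1)$ at a fresh point. By (7) and (9),

$$(1-\theta)e^{-\theta}a_+-(1+\theta)e^\theta a_-\le\frac{3\kappa\bar s}{\beta m\theta}=\frac{6u}{\theta^2}.$$

For $\theta\le\frac12$, we have $(1-\theta)e^{-\theta}\ge1-3\theta$ and $(1+\theta)e^\theta\le1+3\theta$. Thus $\mathbb E\Delta\le3\theta\,\mathbb E\Delta^2+6u/\theta^2$, which implies (4). The last claim follows from Lemma B.1 with $k=2$. ∎

## Appendix F. Proof of Theorem 5.2

We keep the notation $f$, $\psi$, $q$ and $M$ of Appendix D, with $\psi$ truncated. As there, we may assume $\gamma\ge(s/m)^{1/3}$, so that $\gamma\ge s/(m\gamma^2)$. Let $\delta$ be a small absolute constant, and assume $\omega\le\delta$ and $1/m\le\delta$. Put

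$$\Lambda=B\kappa,\qquad\alpha=0.8\,\delta/\Lambda,\qquad\eta=\beta\alpha^3/8000 .$$

### F.1 Underfitting, when $\eta<\gamma$

Use the $2q$ signal points of Appendix D, with total mass $\mu=\min\{1,q/(\beta m\gamma^2)\}$. Put the remaining mass on $(0,0)$ with label $+1$.

The network $h_0$ with logit $M(1-t/2)$ has size $3$. By Lemma D.1(3), every $h$ satisfies $\mathcal L(h_0)-\mathcal L(h)\le1+8\sum_iY_i^2/j_i$. Jensen's inequality in (8) then gives

$$\kappa\,\mathbb E|\widehat h|\le\beta(1+16q+8\gamma^2\mu m)+6\kappa\le1+24q+6\kappa .$$

For large $C$, both $\kappa$ and $q$ are large, so $\mathbb E|\widehat h|\le q/2$. At least $q-|\widehat h|$ signal points are misclassified. Since $\beta\le C\Lambda^3\gamma$,

$$\mathbb E\,\mathcal E_s(\widehat h)\ge\mu\gamma/4\ge c\Lambda^{-3}s/(m\gamma^2).$$

### F.2 Overfitting, when $\eta\ge\gamma$

In this case $m\eta^3\ge s$ and $\beta\ge\kappa\eta$, so

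$$\beta m\eta^2\ge\kappa s\ge C\kappa.\tag{10}$$

Let $N=\lfloor\delta\beta m/\kappa\rfloor\ge2$. For $\mathbf u\in[0,1]^N$, define $\mathcal D_{\mathbf u}$ as follows. The coordinate vector $e_i\in\mathbb R^d$ has mass $u_i/(100N)$ and mean label $\eta$. The remaining mass is at $0$, with label $+1$. The Bayes classifier is the constant $+1$, and $\mathcal D_{\mathbf u}\in\mathcal P(s,\gamma)$.

We draw $\mathbf u$ uniformly and bound the average error from below. Define

$$F(v)=\min\{1,\max\{0,v-1\}\},\qquad G(t)=\mathbb E\big[F(f(e_1))\mid u_1=t\big].$$

Let $h_0$ have logit $M(1-\sum_{i\le N}x_i)$. Its size is $N+2$, so $2\kappa|h_0|\le4\delta\beta m$.

**Step 1: the logit at $0$ is large.** Except with probability $e^{-\Omega(m)}$, at most $m/50$ inputs are nonzero. In that event $\mathcal L(h_0)\le0.02m$, while $f(0)<2$ forces $\mathcal L(h)\ge0.98m\,\psi(2)\ge0.12m$. Markov's inequality in (8) gives $Q_Z(f(0)<2)\le e^{-(0.1-4\delta)\beta m}$. By (10), for every $\mathbf u$,

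$$\mathbb P(f(0)<2)\le1/m.\tag{11}$$

**Step 2: $G(0)\ge0.9$.** If $u_1=0$, the first coordinate and at least $d-N\ge m/2$ others vanish on the sample. The posterior is invariant under permutations of these coordinates. So $\widehat h$ reads the first one with probability at most $2\mathbb E|\widehat h|/m$. By (8) with the zero network, $\mathbb E|\widehat h|\le\beta m/\kappa+4$, which makes this probability at most $0.05$. If the coordinate is unread, then $f(e_1)=f(0)$, and (11) applies.

**Step 3: $\min G\le0.1$.** By (7) and (8),

$$\mathbb E\,\mathcal R_{\bar\ell}(\widehat h)\le\mathbb P(x\ne0)\log2+O(\delta).$$

At $e_i$, the conditional risk of a logit $v$ is at least

$$(1-\eta)\frac{\psi(v)+\psi(-v)}2\ge(1-\eta)\big(\log2+0.1F(v)\big).$$

Since $\eta\le\delta$, it follows that $\mathbb E[F(f(x))1_{x\ne0}]=O(\delta)$. By symmetry among the indices, this expectation equals $\frac1{100}\int_0^1tG(t)\,dt$. The claim follows for small $\delta$.

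**Step 4: the posterior variance is large.** Let $Z'$ consist of the first $m-1$ examples. Let $Q'$ be the posterior (3) with the loss of the last example omitted, and put

$$U(t)=\mathbb E\big[\operatorname{Var}_{Q'}F(f(e_1))\mid u_1=t\big]\le\tfrac14 .$$

Adding an example reweights $Q'$ by a function $w$ with values in $[e^{-\omega},1]$. This changes the mean of $F=F(f(e_1))$ by

$$|\operatorname{Cov}_{Q'}(F,w)|/\mathbb E_{Q'}w\le\omega\sqrt{\operatorname{Var}_{Q'}F}.$$

The function $G$ is a polynomial. Differentiating the product measure $\mathcal D_{\mathbf u}^m$ in $u_1$ gives

$$G'(t)=\frac m{100N}\,\mathbb E\big[\mathbb E_{Q_{Z',(e_1,y)}}F-\mathbb E_{Q_{Z',(0,+1)}}F\ \big|\ u_1=t\big],$$

where $y$ is an independent label with mean $\eta$. Hence $|G'|\le(\Lambda/\delta)\sqrt U$. By Steps 2 and 3, $\int_0^1\sqrt U\ge\alpha$, and so $\int_\alpha^1\sqrt U\ge\alpha/2$. Cauchy–Schwarz now gives

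$$\int_0^1tU(t)\,dt\ge\alpha^3/4.\tag{12}$$

**Step 5: variance creates correlation with the training labels.** Condition on $\mathbf u$, $Z'$ and $x_m=e_i$. Write $f=f(e_i)$, $F=F(f)$ and $w_\pm=e^{-\beta\psi(\pm f)}$. Let $F_\pm$ be the posterior mean of $F$ when $y_m=\pm1$. With tildes denoting an independent draw from $Q'$,

$$F_+-F_-=\frac{\mathbb E\big[(F-\tilde F)(w_+\tilde w_--\tilde w_+w_-)\big]}{2\,\mathbb Ew_+\,\mathbb Ew_-}.$$

The function $\varrho(v)=\psi(-v)-\psi(v)$ is non-decreasing and equals $v$ on $[1,2]$. Therefore $(F-\tilde F)(\varrho(f)-\varrho(\tilde f))\ge(F-\tilde F)^2$. By the mean value theorem, $w_+\tilde w_--\tilde w_+w_-$ equals $\beta(\varrho(f)-\varrho(\tilde f))$ times a factor in $[e^{-2\omega},1]$. It follows that

$$F_+-F_-\ge\tfrac\beta2\operatorname{Var}_{Q'}F.$$

The conditional mean of $y_m(1-F)$ is at most $\eta-(F_+-F_-)/2$. Average this bound, using (12), and use (11) for the case $x_m=0$. By exchangeability of the examples,

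$$\mathbb E\,\widehat{\mathbb E}\big[y\,(1-F(f(x)))\big]\le\frac1m+\eta-\frac\beta{400}\int_0^1tU(t)\,dt\le\frac1m-4\eta.\tag{13}$$

**Step 6: the correlation changes the predictions.** For $v\in W\cap(1,2]$, let $\mathsf g_v$ predict $+1$ exactly when $f(x)\ge v$. This is a block of constant size that reads the scores of $\widehat h$. Its training error minus that of the constant $+1$ is $\widehat{\mathbb E}[y1_{f(x)<v}]$. The average of $1_{f<v}$ over $v$ is within $2^{-b}$ of $1-F(f)$. By (13), for some fixed $v$ this difference has expectation at most $2/m-4\eta$.

Apply (9) to $\mathsf g_v$ with $\theta\approx\eta/2$. The expected training error of $\widehat h$ exceeds that of $\mathsf g_v$ by at most $\theta+O(\kappa/(\beta m\theta))$. By (10), this is at most $\eta$, and also $2/m\le\eta$. So in expectation, $\widehat h$ beats the constant $+1$ on the sample by at least $2\eta$.

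Let $a_\pm=\mathbb P(\widehat{\mathsf h}(x)=-1,\ y=\pm1)$ at a fresh point. Then (7) gives $e^{-2\omega}a_+-e^{2\omega}a_-\le-2\eta$. The margin condition gives $a_+-a_-\ge\eta(a_++a_-)\ge0$. Hence $2\eta\le(e^{2\omega}-e^{-2\omega})a_-\le5\omega a_-$, and

$$\mathbb E\,\mathcal E_s(\widehat h)=a_+-a_-\ge2\eta a_-\ge\frac{4\eta^2}{5\omega}\ge c\Lambda^{-4}\gamma\ge c\Lambda^{-4}\frac s{m\gamma^2}.$$

This holds on average over $\mathbf u$, so it holds for some $\mathbf u$. ∎

## Appendix G. Proof of Theorem 6.1

Let $\mathcal L_j=-\sum_t\log p_t^j(y_t|x_t)$. Bayes' rule gives

$$e^{-\mathcal L_j}=\sum_T\pi(T)\prod_t(Tp_t^{j-1})(y_t|x_t).$$

Keeping only the identity term shows $\mathcal L_j\le\mathcal L_{j-1}+2/m$, so $\mathcal L_j\le\mathcal L_0+2$ for all $j\le m$. Each $p_t^j$ is independent of $(x_t,y_t)$. Taking expectations proves the cross-entropy bound.

For the zero-one bound, assume $u:=\kappa s/m\le1$, since it is trivial otherwise. Let $g$ be most accurate in $\mathcal H_s$, and put $\nu=\max\{\gamma,\sqrt u\}$ and $\theta\approx\nu/2$. By (1), $\pi(T_{g,\theta})\ge e^{-\kappa s}/(m|W|)\ge e^{-2\kappa s}$.

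Let $\Delta_{t,j}$ compare $\mathsf g$ with the top label of $p_t^{j-1}$ at $(x_t,y_t)$. The proof of (2) for $\tau=1$ applies to arbitrary scores. Keeping only the term $T_{g,\theta}$ therefore gives

$$\sum_t(\theta\Delta_{t,j}-\theta^2\Delta_{t,j}^2)\le\mathcal L_{j-1}-\mathcal L_j+2\kappa s .$$

Sum over $j\in[m]$, take expectations and divide by $m^2$. Since $\mathcal L_m\ge0$ and $\mathbb E\mathcal L_0\le m\log n$,

$$\theta\,\mathbb E\Delta-\theta^2\,\mathbb E\Delta^2\le\frac{\log n+2\kappa s}m\le3u .$$

Thus $\mathbb E\Delta\le\frac\nu2\mathbb E\Delta^2+12u/\nu$, and Lemma B.1 completes the proof. ∎
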